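\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\eps}{\epsilon}

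\title{The critical index meets VC dimension:\\ Approximation schemes for stochastic knapsack\\ with monotone capacity regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In chance-constrained stochastic knapsack, $n$ items have fixed profits and independent random sizes, and one seeks a most profitable set that overflows with probability at most $p$. We study this problem when the capacity is an arbitrary monotone region $K$, accessed by membership queries, and the sizes have arbitrary distributions, accessed by sampling. Our algorithms are randomized. They lose a factor $1-\eps$ in profit and an additive $\eps$ in overflow probability, and they never enlarge $K$.
\begin{itemize}
\item[(i)] If the translates of $K$ have VC dimension at most $\kappa$, we give an approximation scheme with running time $n^{\poly(\kappa/\eps)}$. This bound does not depend on the dimension of the sizes, which may lie in any commutative monoid.
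\item[(ii)] For every monotone region in $\Rp^d$, we give an approximation scheme with running time $n^{\poly(d/\eps)\log n}$.
\item[(iii)] Under the randomized Exponential Time Hypothesis, (i) has a converse. Every region of infinite VC dimension, once two ordinary capacity constraints are added, has no polynomial time scheme in this access model. Under the same hypothesis, time $n^{\tilde\Omega(\log n)}$ is needed for explicitly given polytopes in three dimensions.
\end{itemize}
The main tool is a version of the critical index argument for halfspaces that uses no moments, norms or coordinates. Together with a law of large numbers for monotone classes of bounded VC dimension, it sandwiches a sum of independent terms between sums that have boundedly many terms in expectation.
\end{abstract}

\section{Introduction}

A chance constraint asks that a random system stay within its capacity with a prescribed probability. The basic combinatorial example is stochastic knapsack: given profits $v_i$ and independent non-negative sizes $\bX_i$, maximize $\sum_{i\in S}v_i$ subject to $\Pr[\sum_{i\in S}\bX_i>C]\le p$. Approximation schemes for general distributions \cite{BGK,LY} enlarge $C$. De \cite{De} showed that this can be avoided for several classes of distributions. For sizes of bounded kurtosis he viewed the constraint as a halfspace and applied the critical index method of Servedio \cite{Ser}.

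De also remarked that algorithmic work has treated chance-constrained problems one at a time, without a general theory. This paper develops such a theory for monotone constraints on a sum of independent sizes. A job may use several resources in correlated amounts. The permissible total loads may form a box, a ball, or a union of polytopes corresponding to different configurations of a machine. The constraint may limit how many resources are in use, or the rank of a sum of matrices. We ask:
\begin{quote}
\emph{Which capacity regions admit an approximation scheme for all size distributions, without enlarging the region?}
\end{quote}
Two features distinguish this question from the scalar one. First, a general region need not be stable under any rounding of the sizes, and normal approximation need not apply to it. Second, randomness can make the problem harder. Even in three dimensions, items that are rarely nonzero can encode a dense subgraph problem.

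We show that the answer is governed by a single combinatorial parameter, the VC dimension of the translates of the region.

\subsection{Our results}

Sizes take values in a commutative monoid $(\M,+,0)$. The main example is $\M=\Rp^d$.

\begin{definition}\label{def:instance}
A nonempty set $K\subseteq\M$ is a \emph{monotone region} if $x+y\in K$ implies $x\in K$. An instance of stochastic knapsack over $K$ consists of $n\ge2$ items $(\bX_i,v_i)$ and a number $p\in[0,1]$. The $\bX_i$ are independent random elements of $\M$, and the $v_i$ are non-negative rationals. Put
\[
\ov(S)=\Pr\Big[\sum_{i\in S}\bX_i\notin K\Big],\qquad v(S)=\sum_{i\in S}v_i,\qquad \OPT=\max\{v(S):\ov(S)\le p\}.
\]
An \emph{$(\eps,\eps)$ approximation} is a set $S$ with $\ov(S)\le p+\eps$ and $v(S)\ge(1-\eps)\OPT$.
\end{definition}

This notion of approximation is taken from \cite{De}. We assume that the events in question are measurable. In $\Rp^d$, the monotone regions are the nonempty down-closed sets, and the coordinates of a single item may be arbitrarily correlated.

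\begin{definition}
A \emph{black-box algorithm} is given $p$, $\eps$ and the profits. It may draw independent samples of each $\bX_i$, receiving only a name for each sample. It may ask whether a non-negative integer combination of named samples lies in $K$. Each draw and each query costs one step.
\end{definition}

All algorithms are randomized and succeed with probability at least $2/3$. Running times omit a polynomial factor in the bit length of $p$ and the profits.

\begin{definition}
$\vc(K)$ is the VC dimension of the family of sets $\{x\in\M:x+y\in K\}$, for $y\in\M$.
\end{definition}

\subsubsection{Approximation scheme for regions of finite VC dimension}

\begin{theorem}\label{thm:vc}
For every integer $\kappa\ge1$, there is a black-box algorithm that finds an $(\eps,\eps)$ approximation in time $n^{\poly(\kappa/\eps)}$ over every monotone region with $\vc(K)\le\kappa$.
\end{theorem}

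There is no assumption on the distributions beyond independence. The theorem gives a polynomial time scheme for each of the following regions (see Appendix~\ref{app}):
\begin{itemize}
\item a box in fixed dimension, and more generally any monotone semialgebraic region of bounded description complexity;
\item any monotone convex body in the plane;
\item the vectors in $\Rp^d$ with at most $k$ nonzero coordinates, for fixed $k$ and unrestricted $d$;
\item the positive semidefinite matrices of rank at most $k$, for fixed $k$ and unrestricted order;
\item products of a fixed number of such regions.
\end{itemize}
The simplest case, $K=[0,C]$, is the problem of \cite{De} without the kurtosis assumption. We do not recover the guarantees of \cite{De} that lose no profit. We know of no earlier form of Theorem~\ref{thm:vc} even for deterministic sizes.

The polynomial in the exponent is large, and we have not optimized it. The exponent must depend on $\eps$ already for two deterministic capacities, under a standard parameterized complexity assumption \cite{KS}.

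\subsubsection{Approximation scheme for arbitrary regions in fixed dimension}

A monotone region in the plane can have infinite VC dimension. The same algorithm still runs in quasi-polynomial time.

\begin{theorem}\label{thm:dim}
For every $d$, there is a black-box algorithm that finds an $(\eps,\eps)$ approximation over every monotone region $K\subseteq\Rp^d$ in time $n^{\poly(d/\eps)\log n}$. Given a bound $\kappa\ge\max(\vc(K),1)$, the time is at most $n^{\poly(d/\eps)\kappa}$.
\end{theorem}

\subsubsection{Lower bounds and a characterization}

By ETH we mean the hypothesis that 3-SAT has no subexponential time randomized algorithm.

\begin{theorem}\label{thm:hard}
Assume ETH. There is an absolute constant $\eps_0>0$ such that finding an $(\eps_0,\eps_0)$ approximation requires time $n^{\tilde\Omega(\log n)}$ in each of the following settings.
\begin{itemize}
\item[(a)] Black-box algorithms over $K\times[0,1]^2$, for any fixed monotone region $K$ with $\vc(K)=\infty$.
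\item[(b)] Arbitrary algorithms, when the region is part of the input and is a monotone union of $O(n^2)$ boxes in $\Rp^2$.
\item[(c)] Arbitrary algorithms, when the region is part of the input and is a monotone polytope in $\Rp^3$ with $O(n^2)$ facets.
\end{itemize}
This holds for unit profits and three-point size distributions, which in (b) and (c) are listed explicitly.
\end{theorem}

Thus the factor $\log n$ in Theorem~\ref{thm:dim} is essentially optimal for every $d\ge2$. For convex bodies, the boundary between polynomial and quasi-polynomial time lies between dimensions two and three. Since products preserve finiteness of the VC dimension, we also obtain a characterization.

\begin{corollary}
Assume ETH, and let $K$ be a monotone region. The following are equivalent.
\begin{itemize}
\item[(i)] $\vc(K)<\infty$.
\item[(ii)] For every fixed $j\ge0$ and $\eps>0$, there is a polynomial time black-box $(\eps,\eps)$ approximation algorithm over $K\times[0,1]^j$.
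\end{itemize}
\end{corollary}

\subsection*{Prior work}

Kleinberg, Rabani and Tardos \cite{KRT} initiated the approximation theory of chance-constrained knapsack. Schemes that respect the capacity were given for Poisson sizes by Goel and Indyk \cite{GI} and for Gaussian sizes by Goyal and Ravi \cite{GR}. De \cite{De} treated Bernoulli sizes, sizes with a common support of constant cardinality, and sizes of bounded kurtosis. Bhalgat, Goel and Khanna \cite{BGK}, Li and Deshpande \cite{LD}, and Li and Yuan \cite{LY} allow general distributions but enlarge the capacity. The paper \cite{LD} also considers a fixed number of resources. We use compound Poisson approximation in one step, as \cite{LY} does. Liu \cite{Liu} recently gave schemes for a different nonlinear function of independent sizes, the expected sum of the largest $k$.

Deterministic knapsack with a fixed number of capacities has a classical approximation scheme \cite{FC}. Trading a little profit for slack in the constraints is a familiar device there. A recent example is the slack-generating lemma of Bringmann, Kulik and W\k{e}grzycki \cite{BKW}. In chance-constrained optimization, VC theory has been used to bound the number of sampled scenarios \cite{ATC}. Such bounds leave open how to solve the sampled problem.

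Several patterns in our proofs are borrowed. The exchangeability argument resembles Clarkson's sampling bound \cite{Cla}. Following the minimax theorem with a net is the method of Alon and Kleitman \cite{AK}. Repeated random halving appears in \cite{Tal,MWW}. Enumerating a small sample and then solving a convex program follows \cite{LMM,Bar}. The lower bounds start from a theorem of Braverman, Ko, Rubinstein and Weinstein \cite{BKRW}.

\subsection*{Overview of our techniques}

\textbf{Proof overview of Theorem~\ref{thm:vc} and Theorem~\ref{thm:dim}.}
Suppose that the optimal solution has a bounded expected number of nonzero sizes. Then we can guess a small sample from the distribution of these sizes. A linear program matches this sample on polynomially many translates of $K$, which is enough to match the overflow probability.

We reduce to this case by \emph{bundling}. An outcome $a$ of probability $\pi$ is replaced by the outcome $ka$ with probability $\pi/k$. For small real numbers this changes little, by the law of large numbers. In our setting, however, sizes have no magnitude and no mean, and we cannot subtract them.

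Instead we compare sizes through the region. Say that $x'$ \emph{dominates} $x$ if $x$ fits in every context in which $x'$ fits. Bounded VC dimension has three consequences for this preorder.
\begin{enumerate}
\item In any sum, for all but $O(\kappa L)$ terms $x$, the remaining terms together dominate $Lx$. This is our critical index lemma.
\item In any finite set, some sum of $O(\kappa^2)$ members dominates every member. Such a sum serves as a unit of measurement.
\item If $z$ dominates each of $m$ terms, then two random halves of the terms typically dominate each other up to $O(\sqrt{\kappa m})$ copies of $z$.
\end{enumerate}
Now take a sum with about $m$ terms, and toss a coin for each of its light terms to double or delete it. The error is about $\sqrt m$ units. By the first property, a polynomially small fraction of the items frees enough room to pay for it. We repeat this until boundedly many terms remain, and the losses form a geometric series.

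Domination quantifies over all contexts, so the algorithm cannot test it. We show that it is enough to test contexts made of boundedly many bundles. The proof applies the bundling argument a second time, to the solution of the linear program.

\medskip\noindent
\textbf{Proof overview of Theorem~\ref{thm:hard}.}
A shattered set lets us represent the edges of any graph by pairs of sizes that fit together. If each of $k$ chosen items is nonzero with probability $1/k$, then the overflow probability is an affine function of the density of the induced subgraph.

\section{Some basics of VC theory and domination}\label{sec:basics}

We use $C$ for absolute constants. The following bounds are standard. See \cite[Chapter 13]{BLM}, and \cite{Hoe} for the comparison between sampling with and without replacement.

\begin{fact}\label{fact:vc}
Let $\cR$ be a family of sets of VC dimension at most $D$, where $D\ge1$.
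\begin{itemize}
\item[(a)] For fixed $x_1,\dots,x_m$ and independent uniform signs $\sigma_j$, we have $\E\sup_{R\in\cR}|\sum_j\sigma_j1_R(x_j)|\le C\sqrt{Dm}$.
\item[(b)] Let $\hat\mu$ be the empirical distribution of $s$ independent draws from a finitely supported distribution $\mu$. Then $\E\sup_{R\in\cR}|\hat\mu(R)-\mu(R)|\le C\sqrt{D/s}$. The same holds for $s$ draws without replacement from a sequence whose empirical distribution is $\mu$.
\end{itemize}
\end{fact}

\subsection{Domination}

For a family $\cR$ of subsets of $\M$, write $x\preceq x'$ if every member of $\cR$ that contains $x$ also contains $x'$. The \emph{dual VC dimension} of $\cR$ is the largest number of members on which the points of $\M$ realize all membership patterns.

\begin{definition}\label{def:test}
Let $D\ge 1$ be an integer. We call $\cR$ a \emph{test family of dimension $D$} for $K$ if:
\begin{itemize}
\item[(T1)] $x\in R\in\cR$ implies $x+y\in R$ for all $y\in\M$;
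\item[(T2)] $R-y:=\{x:x+y\in R\}$ belongs to $\cR$ for all $R\in\cR$ and $y\in\M$;
\item[(T3)] the VC dimension and the dual VC dimension of $\cR$ are at most $D$;
\item[(T4)] $x\preceq x'$ and $x'\in K$ imply $x\in K$.
\end{itemize}
\end{definition}

We need two examples.
\begin{itemize}
\item If $\vc(K)\le\kappa$, the sets $\{x:x+y\notin K\}$ form a test family of dimension $\kappa$. The two dimensions in (T3) agree because $x+y=y+x$.
\item If $\M=\Rp^d$, the sets $\{x:x_j>t\}$, for $j\in[d]$ and $t\in\mathbb R$, form a test family of dimension $d$ for every monotone region. Here $\preceq$ is the coordinatewise order. For (T3), each point of a shattered set is the strict maximum in some coordinate, and two tests on the same coordinate are nested.
\end{itemize}

Until Section~\ref{sec:hard}, fix a test family of dimension $D$. By (T1), $x\preceq x+y$. By (T2), $x\preceq x'$ implies $x+y\preceq x'+y$, so dominations can be added.

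For finitely supported random elements, write $\bA\preceq_\eta\bB$ if they have a coupling with $\Pr[\bA\not\preceq\bB]\le\eta$. These relations can be chained, and the errors add. By (T4), $\bA\preceq_\eta\bB$ implies $\Pr[\bA\in K]\ge\Pr[\bB\in K]-\eta$.

\subsection{The critical index}

\begin{lemma}\label{lem:critical}
Let $x_1,\dots,x_m\in\M$, and let $L$ be a positive integer.
\begin{itemize}
\item[(a)] At most $D$ indices $j$ satisfy $x_j\not\preceq\sum_{l\ne j}x_l$.
\item[(b)] At most $4DL$ indices $j$ satisfy $Lx_j\not\preceq\sum_{l\ne j}x_l$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $J$ be the set of such indices. For $j\in J$, choose $R_j\in\cR$ that contains $x_j$ but not $\sum_{l\ne j}x_l$. For every $I\subseteq J$, property (T1) shows that $\sum_{l\in I}x_l\in R_j$ exactly when $j\in I$. Hence $|J|$ is at most the dual VC dimension.

(b) Suppose there are more than $4DL$ such indices. Choose from them, uniformly at random, an index $j$ and $2L$ disjoint blocks of $2D$ further indices. By (a) and symmetry, the sum over a given block fails to dominate $x_j$ with probability at most $D/(2D+1)<1/2$. So for some choice, at least $L$ block sums dominate $x_j$. Adding these dominations gives $Lx_j\preceq\sum_{l\neq j}x_l$, a contradiction.
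\end{proof}

\begin{lemma}\label{lem:unit}
There is an integer $g=O(D^2)$ with the following property. For every finite nonempty $V\subseteq\M$, some sum of $g$ elements of $V$, with repetitions allowed, dominates every element of $V$.
\end{lemma}

\begin{proof}
Let $\mu$ be a distribution on $V$, and take $2D+1$ independent draws. By Lemma~\ref{lem:critical}(a), the first draw is dominated by the sum of the others with probability at least $1/2$. So some sum of $2D$ elements of $V$ dominates a subset of $\mu$-measure at least $1/2$. By the minimax theorem, there is a distribution $\pi$ on these sums such that $\Pr_{w\sim\pi}[x\preceq w]\ge1/2$ for every $x\in V$.

It follows that $\pi(R)\ge1/2$ for every $R\in\cR$ that meets $V$. By Fact~\ref{fact:vc}(b), there are $O(D)$ points in the support of $\pi$ such that each of these sets $R$ contains one of them. By (T1), each such $R$ contains the sum of these points. Adding further elements of $V$ if necessary makes the number of terms exactly $g$.
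\end{proof}

\subsection{A law of large numbers}

\begin{lemma}\label{lem:lln}
Let $x_1,\dots,x_m\preceq z$, and let $L$ be a positive integer. Assign each $x_j$ to one of two groups by an independent fair coin, and let $\bA,\bB$ be the sums of the groups. With probability at least $1-C\sqrt{Dm}/L$,
\[
\bA\preceq\bB+Lz\qquad\text{and}\qquad\bB\preceq\bA+Lz.
\]
\end{lemma}

\begin{proof}
Assume $m\ge1$. Let $(a_j,b_j)$ be $(x_j,0)$ or $(0,x_j)$ according to the $j$th coin. Let $\mu$ put mass $1/2$ at $0$ and mass $1/(2m)$ at each $x_j$. For a fixed outcome of the coins, define
\[
\Delta(a)=\sum_{s=1}^m\E\sup_{R\in\cR}|\hat\mu_s(R)-\mu(R)|,
\]
where $\hat\mu_s$ is the empirical distribution of $s$ terms drawn from $a_1,\dots,a_m$ without replacement. Define $\Delta(b)$ in the same way. Average over the coins and use both parts of Fact~\ref{fact:vc}. This gives
\begin{equation}\label{eq:delta}
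\E[\Delta(a)+\Delta(b)]\le C\sum_{s=1}^m\big(\sqrt{D/s}+\sqrt{D/m}\big)=O(\sqrt{Dm}).
\end{equation}

Now fix the coins and a set $R\in\cR$. Measure the room left at $x$ by
\[
T(x)=\#\{t\in\{0,\dots,L\}:x+tz\notin R\}.
\]
By (T1), the values of $t$ counted here form an initial segment. If $w\preceq z$, then $x+w+tz\preceq x+(t+1)z$, so $T(x)-T(x+w)\in\{0,1\}$. This difference is $0$ when $T(x)=0$. Otherwise it is $1$ exactly when
\[
w\in R-\big(x+(T(x)-1)z\big).
\]
Thus, as a function of $w\preceq z$, the difference is either zero or the indicator of a member of $\cR$.

Let $\pi$ be a uniform permutation of $[m]$, and let $\xi_1,\dots,\xi_m$ be independent draws from $\mu$. Put
\[
\bW_j=a_{\pi(1)}+\dots+a_{\pi(j)}+\xi_{j+1}+\dots+\xi_m.
\]
Condition on $\pi(1),\dots,\pi(j-1)$ and $\xi_{j+1},\dots,\xi_m$. Then $\bW_j=x+a_{\pi(j)}$ and $\bW_{j-1}=x+\xi_j$ for a fixed $x$. The term $a_{\pi(j)}$ is uniform on the $m-j+1$ unused terms of $a$, and $\xi_j$ has law $\mu$. Hence
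\[
|\E T(\bW_j)-\E T(\bW_{j-1})|\le\E\sup_{R'\in\cR}|\hat\mu_{m-j+1}(R')-\mu(R')|.
\]
Summing over $j$ gives $|T(\bA)-\E T(\sum_j\xi_j)|\le\Delta(a)$. The same argument applies to $\bB$, so
\[
|T(\bA)-T(\bB)|\le\Delta(a)+\Delta(b).
\]

The right side does not depend on $R$. By \eqref{eq:delta} and Markov's inequality, it is at most $L$ with the stated probability. In that event, $\bA\in R$ implies $T(\bA)=0$, hence $T(\bB)\le L$, hence $\bB+Lz\in R$. This proves $\bA\preceq\bB+Lz$, and the other domination is symmetric.
\end{proof}

\section{Proof of Theorem~\ref{thm:vc} and Theorem~\ref{thm:dim}}

We first state the bundling lemma and derive the algorithm from it. The lemma is proved in Section~\ref{sec:bundle}.

\subsection{Plans and the bundling lemma}

Consider a finite set of \emph{atoms}. Each atom $u$ has an owner in $[n]$ and a size $a_u\in\M$. A \emph{bundle} is a pair $b=(u,k)$, where the multiplicity $k$ lies in $\{1,2,4,\dots\}$. It has the same owner as $u$, and its size is $w_b=ka_u$.

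\begin{definition}
A \emph{plan} $q$ is a finitely supported non-negative function on bundles whose total on the bundles of each owner is at most $1$. Its \emph{rate} is $|q|=\sum_bq(b)$. Its \emph{content} at $u$ is $\sum_kk\,q(u,k)$.

Independently, let each owner pick at most one of its bundles, picking $b$ with probability $q(b)$. We write $\bY_q$ for the total size of the picked bundles.
\end{definition}

If $q=q_1+\dots+q_j$, we can give a picked bundle $b$ the color $l$ with probability $q_l(b)/q(b)$. This expresses $\bY_q$ as a sum of dependent copies of $\bY_{q_1},\dots,\bY_{q_j}$. We call this \emph{coloring}. In particular, $q\le q'$ implies $\bY_q\preceq_0\bY_{q'}$.

\begin{lemma}[Bundling]\label{lem:bundle}
There is an absolute constant $C_0$ for which the following holds. Let $\Lambda\ge(C_0D)^{60}$ and $\sigma=\sigma(\Lambda):=61\Lambda^{-1/8}$. Let $q$ be a plan supported on bundles of multiplicity $1$. Give each atom a cap $c(u)\in\{1,2,4,\dots\}\cup\{\infty\}$.

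There is a plan $\tilde q$ with the same content as $q$ at every atom, supported on bundles $(u,k)$ with $k\le\min(c(u),n^6)$, such that:
\begin{itemize}
\item[(a)] the bundles with $k<c(u)$ have total rate less than $\Lambda$;
\item[(b)] for $0\le t\le1-\sigma$,
\[
\bY_{t\tilde q}\preceq_\sigma\bY_{(t+\sigma)q}\qquad\text{and}\qquad\bY_{tq}\preceq_\sigma\bY_{(t+\sigma)\tilde q};
\]
\item[(c)] if $\tilde q(b)>0$ and $b$ has multiplicity greater than $1$, then $\Pr[\ell w_b\not\preceq\bY_{\sigma q}]\le\sigma$ for every positive integer $\ell\le\sqrt\Lambda$.
\end{itemize}
\end{lemma}

\subsection{The algorithm}

We may assume that $1/\eps$ is an integer. Let $g$ be as in Lemma~\ref{lem:unit}, and choose the following parameters in order:
\begin{itemize}
\item $\gamma=(\eps/24)^2$;
\item $\Lambda_0$ is the least integer with $\Lambda_0\ge(C_0D)^{60}$ and $\sigma(\Lambda_0)\le\gamma$;
\item $\ell=\Lambda_0/\gamma$;
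\item $\Lambda$ is the least integer with $\Lambda\ge\ell^2$ and $(g+1)\sigma(\Lambda)\le\gamma$;
\item $h=(\Lambda^2+\Lambda)/\gamma+\ell g$.
\end{itemize}
The numbers $1/\gamma,\Lambda_0,\ell,\Lambda,h$ are all at most $\poly(D/\eps)$.

\subsubsection*{Reduction to finite support}

Draw $N=(n+3)/\gamma^2$ samples of each item. These $nN$ samples are our atoms. Let $\widehat\ov(S)$ be the overflow probability when each item independently takes a uniformly random one of its samples.

For fixed $S$, randomly permute the samples of each item and align them in $N$ rows. For any fixed permutations, the rows are independent draws from the original product distribution. The number $\widehat\ov(S)$ is the average, over the permutations, of the fraction of rows that overflow. By convexity of the exponential, Hoeffding's bound applies to this average \cite{Hoe}:
\[
\Pr[|\widehat\ov(S)-\ov(S)|>\gamma]\le2e^{-2N\gamma^2}.
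\]
So with probability at least $0.99$,
\begin{equation}\label{eq:emp}
|\widehat\ov(S)-\ov(S)|\le\gamma\qquad\text{for all }S\subseteq[n].
\end{equation}
We fix samples for which this holds.

\subsubsection*{The linear program}

Let $\cB$ consist of all bundles of multiplicity at most $n^6$, together with a null symbol $\bot$ of size $w_\bot=0$. Then $|\cB|=\poly(n/\eps)$. Let $\cY$ be the set of sums of the sizes of $h$ members of $\cB$, with repetitions allowed. For $y\in\cY$, put
\[
F_y=\{b\in\cB:y+w_b\in K\}.
\]
All these sets can be computed with $|\cB|^{h+1}$ queries. Their VC dimension is at most
\[
\kappa'=\min\big(\kappa,\lceil h\log_2|\cB|\rceil\big),
\]
where $\kappa=\infty$ if no bound on $\vc(K)$ is given. By Fact~\ref{fact:vc}(b), there is an integer $M=O(\kappa'h^2/\gamma^2)$ such that every distribution on $\cB$ is within $\gamma/(2h)$, on all the sets $F_y$, of the empirical distribution of some $M$ points.

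A \emph{guess} consists of:
\begin{itemize}
\item a set $G$ of $1/\gamma^3$ items;
\item a sum $r$ of the sizes of $g$ members of $\cB$;
\item a set $H$ of at most $\Lambda^2/\gamma$ items;
\item for each $j\in H\cup\{0\}$, an empirical distribution $\hat\mu_j$ of $M$ points of $\cB$.
\end{itemize}
Given a guess, call a bundle $b\in\cB$ \emph{admissible} if its multiplicity is $1$, or if
\begin{equation}\label{eq:adm}
y+r\in K\ \Longrightarrow\ y+w_b\in K\qquad\text{for all }y\in\cY.
\end{equation}
This can also be checked by queries.

For a plan $q$, let $q_i$ be its restriction to the bundles of item $i$. For $i\in H$, let $\mu_i^q$ be $q_i$ with the missing probability placed on $\bot$. When $|q|\le\Lambda$, let $\mu_0^q$ be $\Lambda^{-1}\sum_{i\notin H}q_i$, again with the missing probability placed on $\bot$. These distributions are affine functions of $q$.

The linear program has a variable $\theta_i\in[0,1]$ for each item and a variable $q(b)\ge0$ for each admissible bundle. It maximizes $\sum_iv_i\theta_i$ subject to
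\begin{align}
&\textstyle\sum_kk\,q(u,k)=\theta_i/N&&\text{for each item $i$ and each of its atoms $u$},\label{lp:content}\\
&|q|\le\Lambda,\qquad|q_i|\le\gamma/\Lambda&&\text{for }i\notin H,\label{lp:rate}\\
&|\mu_j^q(F_y)-\hat\mu_j(F_y)|\le\gamma/(2h)&&\text{for }j\in H\cup\{0\},\ y\in\cY,\label{lp:test}\\
&\theta_i=1-\gamma&&\text{for }i\in G,\label{lp:G}\\
&\theta_i=0&&\text{for }i\notin G\text{ with }v_i>\textstyle\min_{j\in G}v_j.\label{lp:zero}
\end{align}
By \eqref{lp:content}, every feasible $q$ is a plan. After drawing the atoms, the algorithm proceeds as follows.
\begin{enumerate}
\item Start a list of candidates with all sets of at most $1/\gamma^3$ items.
\item Solve the linear program for every guess. If it is feasible, draw $100/\eps$ independent random sets $\bS$ and add them to the list. Each set contains each item $i$ independently with probability $(1-\gamma)\theta_i$.
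\item Use fresh samples to estimate $\ov(S)$ within $\eps/4$ for every candidate, with total failure probability at most $0.01$.
\item Output a most profitable candidate whose estimate is at most $p+3\eps/4$.
\end{enumerate}
There are at most $|\cB|^{O(hM+1/\gamma^3)}$ guesses, and each program has size $|\cB|^{O(h)}$. So the running time is
\[
n^{\poly(D/\eps)\cdot\min(\kappa,\log n)}.
\]
Taking $D=\kappa$ and $D=d$ gives the running times in Theorem~\ref{thm:vc} and Theorem~\ref{thm:dim}.

\subsection{Correctness}

Let $S^*$ be an optimal set. If $|S^*|\le1/\gamma^3$, then $S^*$ is a candidate and we are done, so assume otherwise. For a given $r$, write
\[
\Psi(q)=\Pr[\bY_q+\ell r\in K].
\]
The first claim bundles the optimal solution while leaving room for $\ell$ copies of $r$.

\begin{claim}\label{clm:complete}
There is a guess, with $G$ consisting of the $1/\gamma^3$ most profitable items of $S^*$, whose program has a feasible point $(\theta^*,q^*)$ with $\theta^*=(1-\gamma)1_{S^*}$ and $\Psi(q^*)\ge1-p-2\gamma$.
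\end{claim}

\begin{proof}
Let $q$ give mass $1/N$ to $(u,1)$ for each atom $u$ owned by $S^*$. By \eqref{eq:emp}, $\Pr[\bY_q\in K]\ge1-p-\gamma$. Apply Lemma~\ref{lem:bundle} with parameter $\Lambda$ and infinite caps. Put $q^*=(1-\gamma)\tilde q$ and $\sigma=\sigma(\Lambda)$.

Apply Lemma~\ref{lem:unit} to the sizes of the bundles of multiplicity greater than $1$ in the support of $\tilde q$. This gives a sum $r=w_{b_1}+\dots+w_{b_g}$ that dominates all of them. If there are no such bundles, take $r=0$. By (T2) and (T4), every bundle used by $q^*$ is admissible.

Let $H=\{i:|q_i^*|>\gamma/\Lambda\}$. Since $|q^*|<\Lambda$, we have $|H|\le\Lambda^2/\gamma$. Choose each $\hat\mu_j$ to approximate $\mu_j^{q^*}$ as in the definition of $M$. Then $(\theta^*,q^*)$ satisfies \eqref{lp:content}--\eqref{lp:zero}.

Since $1-\gamma+\sigma+g\sigma\le1$, coloring finds within $\bY_q$ a copy of $\bY_{(1-\gamma+\sigma)q}$ and $g$ copies of $\bY_{\sigma q}$, formed from disjoint sets of picked bundles. By part (c) of Lemma~\ref{lem:bundle} and a union bound, the sum of the last $g$ copies dominates $\ell r$ except with probability $g\sigma$. Together with part (b), this gives
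\[
\bY_{q^*}+\ell r\ \preceq_\sigma\ \bY_{(1-\gamma+\sigma)q}+\ell r\ \preceq_{g\sigma}\ \bY_q.
\]
The total error is at most $\gamma$.
\end{proof}

Fix this guess for the rest of the analysis. The next claim shows that the linear constraints control $\Psi$.

\begin{claim}\label{clm:match}
Every feasible point $(\theta,q)$ satisfies $\Psi(q)\ge\Psi(q^*)-4\gamma$.
\end{claim}

\begin{proof}
An item $i\notin H$ picks one bundle with probability $|q_i|$. Let it instead pick a Poisson number of independent bundles, with mean $|q_i|$ and the same conditional distribution. As in \cite{LeCam}, this changes the law of the sum in total variation by at most $\sum_{i\notin H}|q_i|^2\le\gamma$.

The new sum consists of one draw from $\mu_i^q$ for each $i\in H$ and a $\mathrm{Poisson}(\Lambda)$ number of draws from $\mu_0^q$, all independent. Do the same for $q^*$, using the same Poisson number. Except with probability $\gamma$, that number is at most $\Lambda/\gamma$.

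Condition on such a value, and replace the draws for $q$ by the draws for $q^*$ one at a time. There are at most $h$ replacements. In each one, $\ell r$ and the other draws add up to some $y\in\cY$. By \eqref{lp:test}, the two distributions being exchanged differ on $F_y$ by at most $\gamma/h$. So the replacements cost at most $\gamma$ in total. The two Poisson approximations and the conditioning cost $3\gamma$ more.
\end{proof}

The third claim undoes the bundling. Here we know only the restricted condition \eqref{eq:adm}, which is weaker than $w_b\preceq r$.

\begin{claim}\label{clm:sound}
Let $(\theta,q)$ be feasible, and let $\bS$ be drawn as in Step 2. Then $1-\E\,\widehat\ov(\bS)\ge\Psi(q)-3\gamma$.
\end{claim}

\begin{proof}
For each bundle $(u,k)$ in the support of $q$, create a new atom with the owner and size of $u$ and with cap $k$. Let $q^0$ give mass $k\,q(u,k)$ to the bundle of multiplicity $1$ of this new atom. By \eqref{lp:content}, $q^0$ is a plan, and
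\[
\Pr[\bY_{(1-\gamma)q^0}\in K]=1-\E\,\widehat\ov(\bS).
\]
Apply Lemma~\ref{lem:bundle} to $q^0$ with these caps and the smaller parameter $\Lambda_0$. We obtain a plan $\tilde q$ with $\bY_{(1-\gamma)q^0}\preceq_\gamma\bY_{\tilde q}$.

Call a bundle of $\tilde q$ \emph{full} if its multiplicity equals its cap, and \emph{partial} otherwise. Since content is preserved, the full bundle arising from $(u,k)$ has mass at most $q(u,k)$. So the total size $\bW$ of the full bundles picked in $\bY_{\tilde q}$ satisfies $\bW\preceq_0\bY_q$. In particular,
\[
\Pr[\bW+\ell r\in K]\ge\Psi(q).
\]
The full bundles have rate at most $\Lambda$, and the partial ones have rate less than $\Lambda_0$. Except with probability $2\gamma$, at most $\Lambda/\gamma$ full bundles and at most $\ell$ partial bundles are picked.

Suppose that these two bounds hold and that $\bW+\ell r\in K$. Let $e_1,\dots,e_j$ be the sizes of the picked partial bundles. We show by induction on $i\le j$ that
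\[
\bW+e_1+\dots+e_i+(\ell-i)r\in K.
\]
For the inductive step, put $y=\bW+e_1+\dots+e_{i-1}+(\ell-i)r$. This is a sum of at most $\Lambda/\gamma+\ell g\le h$ sizes of members of $\cB$, so $y\in\cY$. By induction, $y+r\in K$. We have $e_i=k'a_u$, where $1\le k'<k$ and $(u,k)$ is admissible. Condition \eqref{eq:adm} gives $y+ka_u\in K$, and monotonicity gives $y+e_i\in K$.

Taking $i=j$ and discarding the remaining copies of $r$ shows that $\bY_{\tilde q}\in K$. Hence $\Pr[\bY_{\tilde q}\in K]\ge\Psi(q)-2\gamma$, and the claim follows.
\end{proof}

It remains to find one set that has both low overflow probability and high profit. Let $(\theta,q)$ be the optimal solution of the program. The three claims and \eqref{eq:emp} give
\[
\E\,\ov(\bS)\le p+10\gamma\le p+\eps/4.
\]
By Markov's inequality,
\begin{equation}\label{eq:risk}
\Pr[\ov(\bS)\le p+\eps/2]\ \ge\ 1-\frac{p+\eps/4}{p+\eps/2}\ \ge\ \frac\eps6.
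\end{equation}

Let $P=\E\,v(\bS\setminus G)$. Comparison with $\theta^*$ gives $v(G)+P\ge\E\,v(\bS)\ge(1-\gamma)^2\OPT$. By \eqref{lp:G}, $\E\,v(G\setminus\bS)\le2\gamma\OPT$. So $v(G\setminus\bS)\le2\sqrt\gamma\,\OPT$ except with probability $\sqrt\gamma$.

By \eqref{lp:zero}, every item that can occur in $\bS\setminus G$ has profit at most $\gamma^3\OPT$. Hence $v(\bS\setminus G)$ has variance at most $\gamma^3\OPT\cdot P$. By Chebyshev's inequality, it is at least $P-\gamma(P+\OPT)$ except with probability $\gamma$. Therefore, except with probability $2\sqrt\gamma=\eps/12$,
\[
v(\bS)\ \ge\ (1-\gamma)\big(v(G)+P\big)-3\sqrt\gamma\,\OPT\ \ge\ (1-6\sqrt\gamma)\OPT\ \ge\ (1-\eps)\OPT.
\]

Together with \eqref{eq:risk}, this shows that each draw has both properties with probability at least $\eps/12$. One of the $100/\eps$ draws has them with probability at least $0.99$. If the estimates in Step 3 are accurate, this set passes the test in Step 4, and every set that passes has overflow probability at most $p+\eps$. This proves Theorem~\ref{thm:vc} and Theorem~\ref{thm:dim}, given Lemma~\ref{lem:bundle}. \qed

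\subsection{Proof of Lemma~\ref{lem:bundle}}\label{sec:bundle}

We iterate the following operation. Given a plan $q$ and a set $V$ of bundles, \emph{doubling $V$} removes mass $q(u,k)/2$ from $(u,k)$ and adds mass $q(u,k)/4$ to $(u,2k)$, simultaneously for all $(u,k)\in V$. The result is a plan with the same content.

\begin{proposition}\label{prop:step}
Let $q$ be a plan, and let $\bar q$ be its restriction to some set of bundles. Suppose that $m=|\bar q|\ge(C_0D)^{60}$. Put $s=m^{-1/8}$ and $L=\lceil m^{2/3}\rceil$. There is a set $V$ in the support of $\bar q$, with $q(V)\ge m/2$, such that:
\begin{itemize}
\item[(i)] $\Pr[Lw_b\not\preceq\bY_{sq}]\le s$ for every $b\in V$;
\item[(ii)] the plan $q'$ obtained by doubling $V$ satisfies, for $0\le t\le1-s$,
\[
\bY_{tq'}\preceq_s\bY_{(t+s)q}\qquad\text{and}\qquad\bY_{tq}\preceq_s\bY_{(t+s)q'}.
\]
\end{itemize}
\end{proposition}

We first deduce the lemma. Start from $q^{(0)}=q$. At stage $j$, let $m_j$ be the rate of the bundles of $q^{(j)}$ that are below their caps. If $m_j<\Lambda$, stop and set $\tilde q=q^{(j)}$. Otherwise apply the proposition to these bundles, with parameters $s_j$ and $L_j$, to obtain $q^{(j+1)}$.

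Since finite caps are powers of two, no cap is exceeded. Also $m_{j+1}\le m_j-q^{(j)}(V)/4\le7m_j/8$. As $m_0\le n$, there are at most $\log_{8/7}n$ doublings, so all multiplicities are at most $n^6$. Part (a) holds by the stopping rule. Every stage at which we double has $m_j\ge\Lambda$, and therefore
\[
\sum_js_j\le\frac{\Lambda^{-1/8}}{1-(7/8)^{1/8}}\le\sigma.
\]
Chaining (ii) over the stages, in each direction, gives (b).

For (c), let $b=(u,k)$ be in the support of $\tilde q$, with $k>1$. Then $(u,k/2)$ belonged to the doubled set at some stage $j$. Since $2\ell\le L_j$, part (i) gives $\ell w_b\preceq_{s_j}\bY_{s_jq^{(j)}}$. Chaining (ii) back to stage $0$ gives $\ell w_b\preceq_\sigma\bY_{\sigma q}$. The left side is constant, so this is (c). \qed

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $\tau=s/(2g)$, and define
\[
V=\big\{b:\bar q(b)>0,\ \Pr[Lw_b\not\preceq\bY_{\tau\bar q}]\le\tau\big\}.
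\]
Part (i) is immediate.

\emph{The mass of $V$.} In a draw of $\bY_{\tau\bar q}$, count the picked bundles $b$ for which $Lw_b$ is not dominated by the sum of the other picked bundles. By Lemma~\ref{lem:critical}(b), this count is at most $4DL$. Given that $b$ is picked, the other bundles are distributed as a draw of $\bY_{\tau\bar q}$ with the owner of $b$ omitted. Omitting an owner can only make domination less likely. Taking expectations, we get
\[
4DL\ \ge\ \sum_b\tau\bar q(b)\Pr[Lw_b\not\preceq\bY_{\tau\bar q}]\ \ge\ \tau^2\big(m-q(V)\big).
\]
Thus $m-q(V)\le32Dg^2m^{11/12}$. Since $g=O(D^2)$, this is at most $m/2$ when $C_0$ is large enough.

\emph{The coupling.} By Lemma~\ref{lem:unit}, there are $b_1,\dots,b_g\in V$ such that $z=w_{b_1}+\dots+w_{b_g}$ dominates $w_b$ for every $b\in V$. Let $q_V$ be the restriction of $q$ to $V$. Color the plan $tq+s\bar q/2\le q$ according to the decomposition
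\[
tq+\tfrac s2\bar q\ =\ t\big(q-\tfrac12q_V\big)+\tfrac t4q_V+\tfrac t4q_V+\underbrace{\tau\bar q+\dots+\tau\bar q}_{g\text{ terms}}.
\]
Call the corresponding sums $\bW,\bA,\bB,\bZ_1,\dots,\bZ_g$, and put $\bZ=\sum_l\bZ_l$. Then, in distribution,
\begin{align*}
\bW+\bA+\bB&=\bY_{tq},&\bW+\bA+\bB+\bZ&=\bY_{tq+s\bar q/2},\\
\bW+2\bA&=\bY_{tq'},&\bW+2\bA+\bZ&=\bY_{tq'+s\bar q/2}.
\end{align*}

By the definition of $V$ and a union bound, $Lw_{b_l}\preceq\bZ_l$ for all $l$, except with probability $g\tau=s/2$. In that event $Lz\preceq\bZ$.

Next, condition on the set of bundles picked for $\bA$ and $\bB$ together. They are divided between the two sums by independent fair coins, and their expected number is at most $m$. By Lemma~\ref{lem:lln} and Jensen's inequality, $\bA\preceq\bB+Lz$ and $\bB\preceq\bA+Lz$ except with probability
\[
C\sqrt{Dm}/L\ \le\ C\sqrt D\,m^{-1/6}\ \le\ s/2,
\]
again for large $C_0$. So with probability at least $1-s$,
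\[
\bW+2\bA\preceq\bW+\bA+\bB+\bZ\qquad\text{and}\qquad\bW+\bA+\bB\preceq\bW+2\bA+\bZ.
\]
Finally, $\bar q/2\le q-q_V/2\le\min(q,q')$. Hence $tq+s\bar q/2\le(t+s)q$ and $tq'+s\bar q/2\le(t+s)q'$. This proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

The \emph{density} of a set of $k$ vertices is the fraction of its $\binom k2$ pairs that are edges. We use the following result. Its reduction is deterministic, so it applies to randomized algorithms under our form of ETH.

\begin{theorem}[Braverman, Ko, Rubinstein and Weinstein \cite{BKRW}]\label{thm:dks}
There is an absolute constant $\delta>0$ for which the following holds under ETH. Given an $n$-vertex graph and an integer $k$, time $n^{\tilde\Omega(\log n)}$ is needed to distinguish the case in which the graph has a $k$-clique from the case in which every set of $k$ vertices has density at most $1-\delta$.
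\end{theorem}

Fix a graph on $[n]$ and $2\le k\le n$. Write $i\sim j$ if $i=j$ or $ij$ is an edge. Say that sizes $a_i,b_i$ \emph{represent} the graph in a monotone region $K'$ if:
\begin{itemize}
\item $a_i+b_j\in K'$ exactly when $i\sim j$;
\item $a_i+a_j\notin K'$ and $b_i+b_j\notin K'$ for all $i,j$, including $i=j$.
\end{itemize}
By monotonicity, these conditions determine whether any non-negative integer combination of the sizes lies in $K'$. In particular, every single size does.

\subsubsection*{From a representation to a knapsack instance}

Item $i$ has profit $1$. Its size is $a_i$ with probability $1/(2k)$, is $b_i$ with probability $1/(2k)$, and is $0$ otherwise. A set of items fits exactly when at most one size is nonzero, or when the nonzero sizes are $a_i$ and $b_j$ for an edge $ij$. So a set of $k$ items of density $\rho$ fits with probability $\alpha+\beta\rho$, where
\[
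\alpha=\Big(1-\frac1k\Big)^k+\Big(1-\frac1k\Big)^{k-1},\qquad
\beta=\binom k2\frac{2}{(2k)^2}\Big(1-\frac1k\Big)^{k-2}\ge\frac1{4e}.
\]
Set $p=1-\alpha-\beta$.

If the graph has a $k$-clique, then $\OPT\ge k$. An $(\eps_0,\eps_0)$ approximation therefore has at least $(1-\eps_0)k$ items. Remove or add items until it has exactly $k$. Removing an item does not increase the overflow probability, and adding one increases it by at most $1/k$. The resulting set has overflow probability at most $p+2\eps_0$, so its density is at least $1-8e\eps_0$. For $\eps_0<\delta/(8e)$, checking this density distinguishes the two cases of Theorem~\ref{thm:dks}.

\subsubsection*{The three representations}

\textbf{Case (a).} Since $\vc(K)=\infty$, there are shattered points $x_1,\dots,x_n\in\M$. For each $j$, choose $y_j\in\M$ such that $x_i+y_j\in K$ exactly when $i\sim j$. Then $a_i=(x_i,1,0)$ and $b_j=(y_j,0,1)$ represent the graph in $K\times[0,1]^2$. The reduction does not have to find these points. A black-box algorithm sees only the names of samples, and all its queries can be answered from the graph.

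\medskip\noindent
\textbf{Case (b).} Let $B=6n^2$, and put
\[
a_i=(i,\,B-i),\qquad b_j=\big(3n(n+j),\,B-3n(n+j)\big).
\]
Let $K'$ be the union of the boxes $[0,a_i+b_j]$ over $i\sim j$. A sum of two sizes has coordinate sum $2B$, so it lies in one of these boxes only if it equals the upper corner. The first coordinate of $a_i+b_j$ determines $(i,j)$, and it lies strictly between $2n$ and $6n(n+1)$. The first coordinate of $a_i+a_j$ is at most $2n$, and that of $b_i+b_j$ is at least $6n(n+1)$. So these sizes represent the graph.

\medskip\noindent
\textbf{Case (c).} Put $a_i=(n+i,\,0,\,n^2-i^2)$ and $b_j=(0,\,n+j,\,n^2-j^2)$. Let $K'$ consist of the points $y\in\Rp^3$ with $y_1,y_2\le2n$, $y_3\le2n^2$, and
\[
y_3+2i(y_1-n)+2j(y_2-n)\le2n^2+i^2+j^2-1\qquad\text{for all }i\not\sim j.
\]
All coefficients of $y$ are non-negative, so $K'$ is monotone. At $y=a_{i'}+b_{j'}$, the left side equals
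\[
2n^2+i^2+j^2-(i-i')^2-(j-j')^2.
\]
Thus the inequality fails exactly when $(i',j')=(i,j)$. The bounds on $y_1$ and $y_2$ exclude $a_i+a_j$ and $b_i+b_j$. These sizes again represent the graph, which completes the proof. \qed

\begin{thebibliography}{99}
\small

\bibitem{ATC} T. Alamo, R. Tempo and E. F. Camacho. Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. \emph{IEEE Trans. Automatic Control} 54, 2009.

\bibitem{AK} N. Alon and D. J. Kleitman. Piercing convex sets and the Hadwiger--Debrunner $(p,q)$-problem. \emph{Advances in Mathematics} 96, 1992.

\bibitem{Bar} S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem. In \emph{STOC}, 2015.

\bibitem{BGK} A. Bhalgat, A. Goel and S. Khanna. Improved approximation results for stochastic knapsack problems. In \emph{SODA}, 2011.

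\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BKRW} M. Braverman, Y. K. Ko, A. Rubinstein and O. Weinstein. ETH hardness for densest-$k$-subgraph with perfect completeness. In \emph{SODA}, 2017.

\bibitem{BKW} K. Bringmann, A. Kulik and K. W\k{e}grzycki. Fine-grained complexity of approximating vector knapsack: A faster algorithm and equivalence with $k$-SUM in 2D. arXiv:2608.27600, 2026.

\bibitem{Cla} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.

\bibitem{De} A. De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. In \emph{SODA}, 2018. arXiv:1712.00918.

\bibitem{FC} A. M. Frieze and M. R. B. Clarke. Approximation algorithms for the $m$-dimensional 0--1 knapsack problem: Worst-case and probabilistic analyses. \emph{European J. Operational Research} 15, 1984.

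\bibitem{GI} A. Goel and P. Indyk. Stochastic load balancing and related problems. In \emph{FOCS}, 1999.

\bibitem{GJ} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.

\bibitem{GR} V. Goyal and R. Ravi. A PTAS for the chance-constrained knapsack problem with random item sizes. \emph{Operations Research Letters} 38, 2010.

\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. American Statistical Association} 58, 1963.

\bibitem{KRT} J. Kleinberg, Y. Rabani and \'E. Tardos. Allocating bandwidth for bursty connections. In \emph{STOC}, 1997.

\bibitem{KS} A. Kulik and H. Shachnai. There is no EPTAS for two-dimensional knapsack. \emph{Information Processing Letters} 110, 2010.

\bibitem{LeCam} L. Le Cam. An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Mathematics} 10, 1960.

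\bibitem{LD} J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. In \emph{FOCS}, 2011.

\bibitem{LY} J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In \emph{STOC}, 2013.

\bibitem{LMM} R. J. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. In \emph{EC}, 2003.

\bibitem{Liu} Y. Liu. A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. arXiv:2609.03685, 2026.

\bibitem{MWW} J. Matou\v{s}ek, E. Welzl and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. \emph{Combinatorica} 13, 1993.

\bibitem{NT} M. Nasz\'odi and S. Taschuk. On the transversal number and VC-dimension of families of positive homothets of a convex body. \emph{Discrete Mathematics} 310, 2010.

\bibitem{Ser} R. A. Servedio. Every linear threshold function has a low-weight approximator. \emph{Computational Complexity} 16, 2007.

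\bibitem{Tal} M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. American Mathematical Society} 108, 1990.

\end{thebibliography}

\appendix
\section{VC dimension of some capacity regions}\label{app}

The table gives upper bounds for the monotone regions mentioned in the introduction.

\begin{center}
\begin{tabular}{|l|c|}
\hline
Region & Bound on $\vc(K)$\\
\hline
Box in $\Rp^d$ & $d$\\
Boolean combination of $s$ inequalities of degree at most $t$ in $\Rp^d$ & $O(d\log(2st))$\\
Convex body in $\Rp^2$ & $3$\\
Vectors with at most $k$ nonzero coordinates, in any dimension & $O(k\log(2k))$\\
Positive semidefinite matrices of rank at most $k$, of any order & $O(k^2\log(2k))$\\
$K_1\times K_2$ & $O(\vc(K_1)+\vc(K_2))$\\
\hline
\end{tabular}
\end{center}

For a box, each point of a shattered set must be the strict maximum in some coordinate. The second bound is the theorem of Goldberg and Jerrum \cite{GJ}, with the translation vector as the parameter. The third is due to Nasz\'odi and Taschuk \cite{NT}.

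For the fourth, each of $j$ shattered points has support of size at most $k$, so the union of their supports has size at most $jk$. If $y\notin K$, then $y$ cuts out the empty set. Otherwise, the subset cut out by $y$ depends only on the part of its support inside this union and on the size of the part outside. Hence $2^j\le1+(k+1)(jk+1)^k$.

For the fifth, $\M$ is the cone of positive semidefinite matrices. A shattering involves finitely many matrices $X$ and translates $Y$. For a generic matrix $P$ with $k+1$ rows, each sum $X+Y$ has rank at most $k$ exactly when $\det(PXP^\top+PYP^\top)=0$. This is one equation of degree $k+1$ in the $O(k^2)$ entries of $PYP^\top$, so the bound of \cite{GJ} applies.

For a product, the number of subsets cut out of $j$ points is at most the product of the corresponding numbers for $K_1$ and $K_2$. The last bound then follows from the Sauer--Shelah lemma.

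\end{document}
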